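# Nearest Subspace and Nearest Manifold Classification in Near-Linear Space and Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many classifiers model each of $N$ classes by a low-dimensional subspace or manifold in $\mathbb R^n$, and assign a test sample to the closest one. When the classes are points, approximate search is possible with $N^{1+o(1)}$ space and polynomially sublinear query time. No such result was known when the classes are affine subspaces, even lines. We obtain one by a black-box reduction to point search. For classes of fixed dimension $k$, queries of fixed dimension $j$, and any approximation factor $c>1$, we achieve space $nN^{1+o(1)}$ and query time $nN^{1-1/M+o(1)}$, where $M=\max\{(j+1)(k+1),(1-c^{-2})^{-2}\}$. The reduction gives a full space–time tradeoff. Improving it would improve either point search or exact incidence search in dimension $j+k+1$. The method extends to semialgebraic classes and queries of bounded complexity. It therefore applies to tangent distance, Procrustes distance, the product of the sines of the principal angles, and the Bhattacharyya distance between subspace models.

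## I. Introduction

A class of signals is often better described by a small geometric object than by a single prototype. The images of a face under varying illumination lie close to a linear subspace [1]. Small deformations of a handwritten digit trace out a manifold, and the tangent distance classifier compares the tangent planes of two such manifolds [2]. A video clip can be summarized by a subspace and matched to a gallery through principal angles [3]. In each case, classification is a search for the nearest of $N$ stored objects.

When the objects are points, this search need not scan the database. For every approximation factor $c>1$, there is a structure with $N^{1+o(1)}$ space and $N^{1-\Omega(1)}$ query time, up to polynomial factors in the ambient dimension [4].

Much less is known for a database of subspaces. Basri, Hassner and Zelnik-Manor [5] map subspaces to points, but their map adds an offset to squared distances and so gives no multiplicative guarantee. Magen [6] obtains a multiplicative guarantee for point queries with quasi-polynomial space. Mahabadi [7] reduces the space to $(N+n)^{O(1/\epsilon^2)}$ for $c=1+\epsilon$ when the subspaces are lines. Agarwal, Rubin and Sharir [8] treat $k$-dimensional flats with about $N^{k+1}$ space, and give a tradeoff, but only in fixed ambient dimension. One can save space by splitting the database into groups, but the gain in the query exponent then vanishes as the space approaches linear.

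In the opposite problem the database consists of points and only the query is a subspace [9], [10]. Mulzer, Nguyen, Seiferth and Stein [10] achieve near-linear space there, and they identify space as the limitation of the known methods for databases of subspaces. As far as we know, the following question has remained open for every constant approximation factor, even for point queries against affine lines. *Can the nearest subspace be found in high dimension with $N^{1+o(1)}$ space and $N^{1-\Omega(1)}$ query time?* The difficulty is that a subspace is unbounded while the distance sought may be arbitrarily small, so no small sample of points can stand in for it.

We answer this question affirmatively, and make three contributions.

1. We reduce nearest subspace search to point search, when both the classes and the query are affine subspaces of fixed dimension. The resulting exponents are those of the harder of two special cases, point search and exact incidence search.
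2. We extend the reduction to classes and queries that are semialgebraic sets of bounded complexity. They need not be convex, smooth or bounded.
3. We deduce search structures for dissimilarities defined by principal angles, including ones that violate the triangle inequality.

Section II sets up the problem. Section III gives the results for subspaces, and Section IV gives those for manifolds. Section V presents the algorithm and compares it with earlier methods. Section VI concludes, and the appendices contain the proofs.

On notation: $\|\cdot\|$ is the Euclidean norm, which for matrices is the Frobenius norm. Constants may depend on the dimensions and complexity of the class models, on the approximation factor and on the exponents. They never depend on $n$, on $N$, or on the coordinates of the data.

## II. Geometric Framework

A *$k$-flat* is the image of an affine map $y:\mathbb R^k\to\mathbb R^n$, which need not be injective. For a linear subspace we take $y$ to be linear. Given $N\ge2$ classes $G\subseteq\mathbb R^n$ and a query $Q\subseteq\mathbb R^n$, put
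$$
\operatorname{dist}(Q,G)=\inf_{x\in Q,\;y\in G}\|x-y\|,\qquad \Delta=\min_G\operatorname{dist}(Q,G).
$$

We say that a search problem is solvable with *factor* $c$ and *exponents* $(\sigma,\rho)$, where $\sigma\ge1$ and $\rho\ge0$, if the following holds for every constant $t>0$. There is a randomized structure of size $O(nN^{\sigma+t})$ and expected query time $O(nN^{\rho+t})$ that, for each fixed query, returns with probability at least $0.8$ a class with $\operatorname{dist}(Q,G)\le c\Delta$. Independent copies make the failure probability as small as desired.

Our building block is *point search* at a fixed radius $h$. If a stored point lies within $h$ of a query point, the structure must return a stored point within $ch$, with probability at least $0.9$. Exponents are defined in the same way. Andoni, Laarhoven, Razenshteyn and Waingarten [4] solve point search with factor $c>1$ and exponents $(\sigma,\rho)$ whenever
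$$
c^2\sqrt{\rho}+(c^2-1)\sqrt{\sigma-1}\ \ge\ \sqrt{2c^2-1}. \tag{1}
$$

Suppose that $Q$ and $G$ are linear subspaces of dimensions $\ell\le k$. Let $X$ be an orthonormal basis matrix for $Q$, and let $P_G$ be the orthogonal projector onto $G$. The principal angles $\theta_1\le\dots\le\theta_\ell$ in $[0,\pi/2]$ are determined by the eigenvalues $\sin^2\theta_i$ of
$$
H_G=X^\top(I-P_G)X. \tag{2}
$$

We work in the real RAM model with Gaussian random numbers. As is usual in semialgebraic range searching, operations on semialgebraic sets of constant complexity take constant time. In particular, each distance considered below can be computed exactly in $O(n)$ time from a Gram matrix of constant size.

## III. The Nearest Subspace Classifier

Let the classes be $k$-flats and the query a $j$-flat. The case $j=0$ is the nearest subspace classifier, and the case $j=k$ is the tangent distance classifier. Set
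$$
m=(j+1)(k+1).
$$
If all classes are linear subspaces and $k\ge1$, we may instead set $m=(j+1)k$.

**Theorem 1.** *Suppose that point search is solvable with factor $c>1$ and exponents $(\sigma,\rho)$, and that*
$$
\sigma\ \ge\ m(1-\rho). \tag{3}
$$
*Then for every $\epsilon>0$, the nearest $k$-flat to a query $j$-flat can be found with factor $c+\epsilon$ and the same exponents $(\sigma,\rho)$.*

*Proof.* The structure is described in Section V and analyzed in Appendix C. ∎

### A. The Low Space and Fast Query Regimes

**Corollary 1.** *Let $c>1$ and $M=\max\{m,(1-c^{-2})^{-2}\}$. The nearest flat can be found with factor $c$ and exponents $(1,\,1-1/M)$, and also with factor $c$ and exponents $(M,\,0)$.*

*Proof.* Condition (1) holds at $(\sigma,\rho)=(1,\,1-(1-c^{-2})^2)$ and at $((1-c^{-2})^{-2},\,0)$. Increase $\rho$ in the first case, and $\sigma$ in the second, until (3) holds. Apply Theorem 1 with a factor slightly below $c$. By continuity, the change in the exponents is absorbed into $t$. ∎

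**Remark 1.**

1. At $c=2$ we have $M=m$ whenever $m\ge2$. For example, a $2$-approximate nearest line to a point can be found with space $O(nN^{1+t})$ in time $O(nN^{1/2+t})$.
2. For point queries, $k\ge1$ and $c=2$, the fast query regime has space exponent $k+1$. This is the exponent obtained in [8] for fixed ambient dimension.

### B. The Role of the Two Conditions

Each hypothesis of Theorem 1 corresponds to a special case of the problem.

**Proposition 1.** *Suppose that the nearest $k$-flat to a $j$-flat can be found with factor $c$ and exponents $(\sigma,\rho)$. Then the same exponents are achievable for point search with factor $c$. They are also achievable for deciding whether a query $j$-flat meets one of $N$ given $k$-flats in $\mathbb R^{j+k+1}$.*

*Proof.* Replace a stored point $y$ by $\{y\}\times\mathbb R^k\times\{0\}$, and a query point $x$ by $\{x\}\times\{0\}\times\mathbb R^j$. Distances are unchanged. For the second claim, a multiplicative approximation must return an intersecting flat when one exists. ∎

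**Remark 2.** Condition (3) is the standard range searching tradeoff for this incidence problem, and we know of no better one. For $j=0$ the problem is the data structure version of Hopcroft's point–hyperplane incidence problem, for which lower bounds are known in restricted models [11]. Theorem 1 is therefore optimal relative to these two problems. We do not claim an unconditional lower bound.

## IV. The Nearest Manifold Classifier: Extending Subspaces

Fix semialgebraic sets $\Lambda\subseteq\mathbb R^j\times\mathbb R^p$ and $\Gamma\subseteq\mathbb R^k\times\mathbb R^p$. Write $\Lambda_\xi\subseteq\mathbb R^j$ and $\Gamma_\zeta\subseteq\mathbb R^k$ for their fibers over $\xi,\zeta\in\mathbb R^p$. Queries and classes are now nonempty sets of the form
$$
Q=\{x(\lambda):\lambda\in\Lambda_\xi\},\qquad G=\{y(\mu):\mu\in\Gamma_\zeta\}. \tag{4}
$$
Each query has its own affine map $x$ and shape parameter $\xi$, and each class has its own $y$ and $\zeta$.

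**Theorem 2.** *Theorem 1 and Corollary 1 hold for queries and classes of the form (4), with*
$$
m=p+(j+k+1)\big(\max\{j,k\}+1\big).
$$

*Proof.* The algorithm is unchanged. The value of $m$ enters only through Lemma 2, and the analysis in Appendix C covers both theorems. ∎

**Remark 3.** The form (4) includes ellipsoids of bounded dimension, and convex hulls or cones generated by a bounded number of exemplars. It includes images of polynomial maps of bounded degree in a bounded number of variables, by taking the monomials as coordinates of $\mu$. It also includes the orbit $\{XW:W^\top W=I\}$ of a matrix $X$ with a fixed number of columns, which gives search under Procrustes distance.

The smallest principal angle is the score used in the mutual subspace method [3]. The confusability of two noisy subspace models depends on all the angles. For $\ell=k$ and $\nu>0$, the Bhattacharyya distance between $\mathcal N(0,P_Q+\nu I)$ and $\mathcal N(0,P_G+\nu I)$ is
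$$
\mathcal B_\nu(Q,G)=\frac12\sum_{i=1}^{\ell}\ln\left(1+\omega\sin^2\theta_i\right),\qquad \omega=\frac1{4\nu(1+\nu)}. \tag{5}
$$
Expansions of this kind appear in [12], [13]. In [13] they show that the product of the sines governs the Bhattacharyya bound on classification error at low noise. That product vanishes whenever two subspaces share a line, so it is not comparable to any metric.

**Corollary 2.** *Let the classes and queries be linear subspaces of dimensions $k$ and $\ell\le k$, and let $c>1$. Each of the following can be minimized with the exponents of Corollary 1.*

1. *$\sin\theta_1$, within a factor $c$, with $m=k\ell$.*
2. *$\left(\prod_i\sin\theta_i\right)^{1/\ell}$, within a factor $c$, with $m$ depending only on $k$ and $\ell$.*
3. *For $\ell=k$, the distance $\mathcal B_\nu$, within a factor $c^2$, with $m$ depending only on $k$. The noise level $\nu$ may be supplied with the query.*

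*Proof.* Each score is expressed through distances between sets of the form (4). See Appendix D. ∎

## V. The Search Algorithm

Fix a small constant $\tau>0$, and replace $(\sigma,\rho)$ by $(\sigma+\tau,\rho+\tau)$. From now on, point search on $s$ points has size $O(ns^\sigma)$ and expected query time $O(ns^\rho)$, and
$$
\sigma>1,\qquad \rho>0,\qquad \sigma>m(1-\rho). \tag{6}
$$
Flats are the special case of (4) in which $\lambda$ and $\mu$ are unconstrained.

The algorithm rests on two observations. If the closest pair of points lies near a known low-dimensional flat, the search splits into range searching along that flat and point search across it. If the flat is spanned by a suitable small sample of classes, then only a small fraction of the classes can approach the query far from the flat. We recurse on that fraction.

### A. Covering a Range

Suppose that each query determines a subset of the items, called its *range*. We say that these ranges *have covers* if there is a constant $K\ge1$ with the following property. For every set $S$ of $s$ items there is a structure of size at most $Ks^\sigma$, storing nonempty subsets $C\subseteq S$. Given a query, it lists in time $Ks^\rho$ pointers to stored subsets whose union is the range in $S$. Moreover,
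$$
\sum_{C\text{ stored}}|C|^\sigma\le Ks^\sigma,\qquad \sum_{C\text{ listed}}|C|^\rho\le Ks^\rho. \tag{7}
$$
By (7), we can attach a point search structure to every stored subset without changing the exponents.

Covers are closed under unions, by keeping both structures. They are closed under intersections, by building the second cover on each subset stored by the first. They also allow the items, or the queries, to be split into a constant number of cases.

**Lemma 1.** *Let items be described by $v\in\mathbb R^m$ and queries by $u\in\mathbb R^d$, where $d\le m$. Suppose that membership in the range is a semialgebraic condition on $(u,v)$. Under (6), these ranges have covers. The constant $K$ depends on the complexity of the condition, but not on its coefficients.*

*Proof.* See Appendix A. ∎

Our ranges have a special form. The query supplies affine functions $a_i(\lambda)$, and each class has affine functions $b_i(\mu)$ that are fixed during preprocessing. The class belongs to the range if the system
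$$
\lambda\in\Lambda_\xi,\quad \mu\in\Gamma_\zeta,\quad a_i(\lambda)+b_i(\mu)\le0\quad(1\le i\le J) \tag{8}
$$
is feasible. We call such a system *separable*.

**Lemma 2.** *For every constant $J$, separable systems have covers, with $m$ as in Theorem 1 or Theorem 2. For the choice $m=(j+1)k$, the $b_i$ are required to be linear.*

*Proof.* Feasibility reduces to tests that each involve at most $j+k+1$ of the inequalities. The details are in Appendix A. ∎

It is essential that $J$ affects only $K$ and not the exponents. When the classes are linear subspaces, all the $b_i$ used below are linear.

### B. Search Near a Known Flat

Let $E$ be a flat of bounded dimension, and fix $o\in E$. When the classes are linear, $E$ will be linear and we take $o=0$. For $z\in\mathbb R^n$ write
$$
z-o=z'+z'',
$$
with $z'$ parallel to $E$ and $z''$ orthogonal to $E$. Thus $\|z''\|=\operatorname{dist}(z,E)$.

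The vectors $x(\lambda)''$, for $\lambda\in\mathbb R^j$, span a space of dimension at most $j+1$. Let $e^Q_1,\dots,e^Q_{j+1}$ be an orthonormal basis of it, padded with zero vectors. Define $e^G_1,\dots,e^G_{k+1}$ in the same way, and put $\kappa=\sqrt{j+1}+\sqrt{k+1}$.

**Lemma 3.** *Let $S$ be a set of $s$ classes, let $L\ge1$ and $0<\delta\le1/2$, and put $T=(L/\delta)^{j+k+4}$. There is a structure of size $O(nTs^\sigma)$ that processes a query $Q$ and a scale $r>0$ in expected time $O(nTs^\rho)$, with the following guarantee. Suppose that $G^*\in S$, $x_*\in Q$ and $y_*\in G^*$ satisfy*
$$
\|x_*-y_*\|\le r,\qquad \operatorname{dist}(x_*,E)\le Lr.
$$
*Then with probability at least $0.9$ it returns a class $G$ with*
$$
\operatorname{dist}(Q,G)\le c\|x_*-y_*\|+2c(\kappa+1)\delta r.
$$
*The implied constants do not depend on $L$, $\delta$ or $r$.*

*Proof.* See Appendix B. ∎

### C. Anchors and Exposed Classes

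A random projection to constant dimension supplies the scale.

**Lemma 4.** *There are a constant $D$, a number $1\le R=O(N^\tau)$ and a random linear map $\Pi:\mathbb R^n\to\mathbb R^D$ such that, for each fixed $Q$, with probability at least $0.98$,*
$$
\|x-y\|\le\|\Pi(x-y)\|_\infty\le R\|x-y\|\quad\text{for all classes }G,\ x\in Q,\ y\in G. \tag{9}
$$
*A structure of size $O(nN^\sigma)$ finds, in expected time $O(nN^\rho\log N)$, a class $G_0$ and a number $r$ that satisfy, whenever (9) holds,*
$$
2\Delta\le2\operatorname{dist}(Q,G_0)\le r\le4R\Delta. \tag{10}
$$

*Proof.* See Appendix C. ∎

Given $E$, $Q$ and $r>0$, call a class $G$ *exposed* if there are $x\in Q$, $y\in G$ and $l\le j+1$ with
$$
\|\Pi(x-y)\|_\infty\le Rr,\qquad |\langle e_l^Q,x''\rangle|\ge2Rr. \tag{11}
$$
Informally, an exposed class comes close to the query at a place far from $E$.

Condition (11) is a union of $2(j+1)$ separable systems. The class functions are the coordinates of $\pm\Pi y(\mu)$ and the zero function, so *they do not depend on $E$*. Let $\mathcal R$ be the family of all ranges obtained by varying $\xi$ and the query functions arbitrarily. By Lemma 2, $\mathcal R$ has covers with some constant $K$. The family $\mathcal R$ also has bounded VC dimension, because it is defined by one semialgebraic condition on boundedly many real numbers [14, Theorem 1].

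Assume $\epsilon\le1$, and set
$$
B=(2K)^{1/\tau},\qquad L=2\sqrt{j+1}\,R,\qquad \delta=\frac{\epsilon}{4c(2\kappa+3)R}. \tag{12}
$$
We build a tree whose root holds all the classes. A node holding a set $S$ of $s$ classes is constructed as follows.

1. Choose a nonempty set of *anchors* in $S$ that meets every range of $\mathcal R$ containing more than $s/B$ members of $S$. By the $\varepsilon$-net theorem [15], $O(B\log B)$ anchors suffice.
2. Let $E$ be the affine hull of the union of the anchors. Its dimension is bounded by a constant.
3. Build the structure of Lemma 3 for $S$ and $E$.
4. Build a cover of $\mathcal R$ on $S$. Each stored subset with at most $s/B$ members becomes a child.

**Algorithm 1: nearest class search**

> **Input:** a query $Q$.
>
> 1. Compute $G_0$ and $r$ by Lemma 4. If $r=0$, return $G_0$.
> 2. Visit the root. At each visited node, query the structure of Lemma 3 with $(Q,r)$. Then list the stored subsets that cover the exposed classes, and visit those that are children.
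> 3. Return the closest class among $G_0$ and the classes found.

**Remark 4.** The partitions and nets that we use can be computed in expected linear time [14], [16], [17]. The expected construction time therefore obeys the space bound whenever this is true of the point search structure.

### D. Related Methods

Two ingredients come from work on flat queries against a database of points [9], [10]. One is projection to constant dimension with distortion $N^\tau$. The other is the use of range searching along a flat together with point search across it. Those methods divide the database into clusters that lie entirely near a flat, and [10] obtains the query exponent $j/(j+1-\rho)$. An unbounded class generally lies near no such flat. Lemma 3 requires only that the closest pair be near $E$, and the recursion on exposed classes leads to a node where this holds.

Lemma 1 is a size-weighted form of the standard multilevel range searching tradeoff [18], [19]. The principle that exponents depend only on the number of parameters in each elementary test is used in [8], [10], [19]. The sample point argument in Lemma 2 is standard in real algebraic geometry [20].

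## VI. Conclusion

For subspaces of fixed dimension, approximate nearest subspace search can be carried out with any pair of exponents that is available both to point search and to the standard tradeoff for incidence search. In particular, near-linear space permits polynomially sublinear query time, for every approximation factor above one and in any ambient dimension. The same holds for semialgebraic class models and for several scores built from principal angles. The constants grow rapidly with the class dimension and with $1/t$, so these are asymptotic results. We have not optimized the value of $m$ in Theorem 2.

## Appendix A: Proofs of the Covering Lemmas

We use two partition theorems. A set *crosses* a region if it meets the region without containing it. The implied constants below depend only on the dimensions and the degree bounds.

**Fact 1** (Matoušek and Patáková [16, Theorems 1.1 and 1.3]). *For $q>1$ and a set of $s$ points in $\mathbb R^m$, there are numbers $q_1,\dots,q_m\in[q,q^{O(1)}]$ and a partition into $q^{O(1)}$ exceptional points and $q^{O(1)}$ parts $S_{ia}$, with $|S_{ia}|\le s/q_i$. Each part lies in a connected semialgebraic region of complexity $q^{O(1)}$. For each $i$, the zero set of a polynomial of bounded degree crosses $O(q_i^{1-1/m})$ of the regions with first index $i$.*

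For $m=1$, this follows by cutting the sorted points into intervals.

**Fact 2** (Guth [21]; algorithmic form in [14, Theorem 4]). *Given $s$ zero sets of nonzero polynomials of bounded degree in $\mathbb R^d$, and $w\ge1$, there is a nonzero polynomial $g$ of degree $O(w)$ such that $\{g\ne0\}$ has $O(w^d)$ connected components, each meeting $O(s/w)$ of the zero sets.*

**Proof of Lemma 1.** We use induction on $d$. For $d=0$ there is only one range, and we store it. Let $d\ge1$. By closure under unions and intersections, it suffices to treat a condition on the sign of one polynomial $f(u,v)$.

*Repeated items.* We may assume that the items have distinct descriptions $v$. Otherwise, group the distinct descriptions into $O(\log(2s))$ classes, so that multiplicities within a class differ by at most a factor of two. Cover each class separately, using a slightly smaller $\rho$ that still satisfies (6). The space bounds add up to $O(s^\sigma)$ since $\sigma>1$, and the smaller $\rho$ absorbs the logarithm in the query bound.

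*Choice of a parameter.* There is $\gamma>0$ such that
$$
1-\sigma+\gamma(m-\sigma)<0,\qquad 1-\tfrac1m-\rho-\gamma\rho<0. \tag{13}
$$
To see this, let $\gamma_0=\max\{0,(1-1/m-\rho)/\rho\}$. The second expression is nonpositive at $\gamma_0$ and strictly decreasing in $\gamma$. If $\gamma_0=0$, the first expression at $\gamma_0$ is $1-\sigma<0$. If $\gamma_0>0$, the inequality $m-\sigma<m\rho$ shows that it is less than $m(1-\rho)-\sigma<0$. So any $\gamma$ slightly above $\gamma_0$ satisfies (13).

*Construction.* Let $q$ be a large constant. Sets of at most $q$ items are stored as singletons. For a larger set, apply Fact 1, and store every part and every exceptional singleton.

For each part $S_{ia}$, apply Fact 2 with $w=q_i^\gamma$ to those polynomials $f(\cdot,v)$, $v\in S_{ia}$, that are not identically zero. Let $\Omega$ be a component of $\{g\ne0\}$. The items whose polynomials are not identically zero, but vanish somewhere in $\Omega$, form a child, on which we recurse. Every other item of the part has constant sign on $\Omega$. We store the subset of those items that satisfy the condition.

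Queries with $g(u)=0$ are handled by induction. After an invertible linear change of coordinates, $g$ is a constant multiple of a polynomial that is monic in $u_d$. A zero of $g$ is then determined by $(u_1,\dots,u_{d-1})$ and the rank of $u_d$ among the real roots. For each rank, quantifier elimination turns the sign condition into a semialgebraic condition on $(u_1,\dots,u_{d-1},v)$, with complexity bounded in terms of $q$. We build the corresponding covers on $S_{ia}$.

*Query.* Test the exceptional points directly. If the zero set of $f(u,\cdot)$ does not cross the region of a part, then the sign is constant on that region, and we list or discard the whole part. For a crossed part with $g(u)=0$, use the inductive cover. For a crossed part with $g(u)\ne0$, find the component containing $u$, list its stored subset, and visit its child.

*Cost.* Since $\sum_a|S_{ia}|^\sigma\le q_i^{1-\sigma}s^\sigma$ and $d\le m$, we have
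$$
\sum_{\text{children }S'}|S'|^\sigma\le O(1)\sum_{i=1}^m q_i^{\,1-\sigma+\gamma(m-\sigma)}\,s^\sigma .
$$
A query visits at most one child for each crossed part, so
$$
\sum_{\text{visited children }S'}|S'|^\rho\le O(1)\sum_{i=1}^m q_i^{\,1-1/m-\rho-\gamma\rho}\,s^\rho .
$$
These two implied constants do not depend on $q$. By (13), we can choose $q$ so that the right-hand sides are at most $s^\sigma/2$ and $s^\rho/2$.

Apart from its children, a node contributes $O(s^\sigma)$ to the size and to the first sum in (7). It contributes $O(s^\rho)$ to the query time and to the second sum. These constants may depend on $q$. Summing the geometric series over the levels proves the lemma. ∎

**Proof of Lemma 2.** We express feasibility of (8) as a fixed Boolean combination of semialgebraic tests. After splitting into finitely many cases, each test uses at most $m$ numbers from the query and at most $m$ numbers from the class. Lemma 1 applies to each test and to its negation, and the closure properties complete the proof. Write $z=(\lambda,\mu)$ and $h_i(z)=a_i(\lambda)+b_i(\mu)$.

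*1) Semialgebraic classes.* For $I\subseteq\{1,\dots,J\}$ with $|I|\le j+k$, let
$$
Z_I=\{z\in\Lambda_\xi\times\Gamma_\zeta: h_i(z)=0\text{ for all }i\in I\}.
$$
This set depends on the parameters $\xi$, $\zeta$ and $(a_i,b_i)_{i\in I}$. Take a cylindrical algebraic decomposition of the whole family, with the parameters as the first coordinates [20]. Each nonempty fiber of a cell is connected, and a point in it can be chosen semialgebraically. We obtain a constant number of partial semialgebraic functions $z_{I,1},z_{I,2},\dots$ of the parameters. Their values lie in $Z_I$ and meet every connected component of $Z_I$.

We claim that (8) is feasible if and only if some $z_{I,l}$ is defined and satisfies all $J$ inequalities. One direction is immediate. For the other, choose a feasible $z$ whose set $I^*$ of tight inequalities is maximal. Since the $h_i$ are affine, some $I\subseteq I^*$ with $|I|\le j+k$ has the same solution set as the equations indexed by $I^*$.

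The component of $Z_I$ containing $z$ is path connected. Suppose that it contained an infeasible point, and follow a path to that point from $z$. The inequalities in $I^*$ stay tight along the path. The first point at which another inequality becomes tight is feasible, which contradicts maximality. So the whole component is feasible, including its sample point. This proves the claim.

The test "$z_{I,l}$ is defined and $h_i(z_{I,l})\le0$" involves at most $j+k+1$ of the inequalities. It uses at most $p+(j+k+1)(j+1)$ numbers from the query and $p+(j+k+1)(k+1)$ numbers from the class, as required for Theorem 2.

*2) Flats.* Write the system as $Fz+f\le0$, where $F=[U\ \ V]$ and $f=u+v$. Here $(U,u)$ comes from the query and $(V,v)$ from the class.

Keep a maximal linearly independent set of columns of $F$, and set the other variables to zero. This does not change feasibility, and the choice can be made from the pattern of vanishing minors. The resulting polyhedron, if nonempty, has a vertex. A candidate vertex is specified by a set $I$ of rows for which the square matrix $F_I$ is invertible. By the Schur complement formula, the value of the $i$th constraint at that point is
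$$
\det\begin{bmatrix}F_I&f_I\\F_i&f_i\end{bmatrix}\Big/\det F_I ,
$$
where an empty determinant equals one. Feasibility is therefore a Boolean function of the signs of the minors of $[U\ \ V\ \ u+v]$.

Consider a minor $\det[\tilde U\ \ \tilde V\ \ \tilde u+\tilde v]$ that uses $j'$ columns of $U$ and $k'$ columns of $V$. It has $j'+k'+1$ rows, and it vanishes if $\tilde V$ has rank less than $k'$. Otherwise, choose $k'$ rows on which $\tilde V$ is invertible. By column operations, make $\tilde V$ the identity on those rows and make $\tilde v$ zero there. These operations depend only on the class, and they change the sign of the minor in a known way.

The choice of rows and the sign give finitely many cases. In each case only $(j'+1)(k'+1)$ entries of $(\tilde V,\tilde v)$ remain to be specified. The same normalization leaves $(j'+1)(k'+1)$ entries on the query side. A minor that omits the last column needs only $j'k'$ entries from each side. This gives $m=(j+1)(k+1)$.

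If the $b_i$ are linear, then $v=0$, and we treat $\tilde u$ as one more column of $\tilde U$. Each side then needs at most $(j'+1)k'$ entries, which gives $m=(j+1)k$. ∎

## Appendix B: Proof of the Local Search Lemma

**Proof of Lemma 3.** Since $E$ has bounded dimension and $c>1$, there is a constant number of unit vectors $w_i$ parallel to $E$ such that $\max_i\langle w_i,z\rangle\ge\|z\|/c$ for every $z$ parallel to $E$. If $E$ is a point, none are needed.

Let $\alpha\in\mathbb Z^{j+1}$ and $\beta\in\mathbb Z^{k+1}$ range over vectors with entries of absolute value at most $(L+2)/\delta$. Let $h'$ and $h''$ range over the positive multiples of $\delta$ up to $\kappa+2$. Define
$$
z_{Q,\alpha}=\delta\sum_l\alpha_le_l^Q,\qquad z_{G,\beta}=\delta\sum_l\beta_le_l^G .
$$
These points do not depend on $r$. Consider the following system in $x\in Q$ and $y\in G$, imposed for all $l$ and $i$:
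$$
|\langle e_l^Q,x''\rangle-\delta r\alpha_l|\le\delta r,\qquad
|\langle e_l^G,y''\rangle-\delta r\beta_l|\le\delta r,\qquad
\langle w_i,x'-y'\rangle\le h'r. \tag{14}
$$
It is separable, with every term involving $r$ assigned to the query. The class functions do not depend on $\alpha$, $\beta$, $h'$ or $r$, so one cover serves for all their values. Every solution of (14) satisfies
$$
\|x'-y'\|\le ch'r,\qquad \big\|(x''-y'')-r(z_{Q,\alpha}-z_{G,\beta})\big\|\le\kappa\delta r. \tag{15}
$$

*The structure.* Build the cover from Lemma 2. For every stored subset $C$, every $\beta$ and every $h''$, build a point search structure of radius $h''$ on $\{z_{G,\beta}:G\in C\}$, using fresh randomness.

A query runs through all $O(T)$ tuples $(\alpha,\beta,h',h'')$. For each tuple, it lists the subsets that cover the range (14), and it queries their $(\beta,h'')$ structures with $z_{Q,\alpha}$. It computes the exact distance to each class returned and keeps the best. The bounds on size and time follow from (7).

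*Correctness.* We have $\|x_*''\|\le Lr$ and $\|y_*''\|\le(L+1)r$. Rounding coordinates therefore gives admissible $\alpha$ and $\beta$ for which $(x_*,y_*)$ satisfies the first two conditions in (14). The second inequality in (15) uses only those two conditions, so it holds for $(x_*,y_*)$.

Let $h'$ be the least positive multiple of $\delta$ that is at least $\|x_*'-y_*'\|/r$. Let $h''$ be the least one that is at least $\|z_{Q,\alpha}-z_{G^*,\beta}\|$. Then
$$
h'r\le\|x_*'-y_*'\|+\delta r,\qquad h''r\le\|x_*''-y_*''\|+(\kappa+1)\delta r,
$$
and both values are admissible.

For this tuple, $G^*$ belongs to some listed subset $C$. With probability at least $0.9$, the point search on $C$ returns a class $G$ with $\|z_{Q,\alpha}-z_{G,\beta}\|\le ch''$. Since $G\in C$, the system (14) has a solution $(x,y)$ with $y\in G$. By (15),
$$
\begin{aligned}
\|x'-y'\|&\le c\|x_*'-y_*'\|+c\delta r,\\
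\|x''-y''\|&\le c\|x_*''-y_*''\|+c(\kappa+1)\delta r+\kappa\delta r .
\end{aligned}
$$
Pythagoras' theorem and the triangle inequality in the plane now give $\|x-y\|\le c\|x_*-y_*\|+2c(\kappa+1)\delta r$. ∎

## Appendix C: Analysis of the Algorithm

**Proof of Lemma 4.** Let $v=j+k+1$, $D=v+\lceil2/\tau\rceil$ and $\eta=N^{-\tau/2}/(100v)$. Let $\Pi_0$ be a $D\times n$ matrix with independent standard Gaussian entries.

For each class $G$, the differences $x-y$ with $x\in Q$ and $y\in G$ span a space of dimension at most $v$. In an orthonormal basis of that space, $\Pi_0$ is a Gaussian matrix with at most $v$ columns. The distance from one column to the span of the others is the norm of a standard Gaussian vector of dimension at least $D-v+1$. It is at most $\eta$ with probability at most $\eta^{D-v+1}\le1/(100vN)$.

With probability at least $0.99$, all these distances, over all classes, exceed $\eta$. By considering the largest coordinate of $z$, we then get $\|\Pi_0z\|\ge\eta\|z\|/\sqrt v$ on each of the $N$ spaces. Also, with probability at least $0.99$, every entry of the $N$ restricted matrices is $O(\sqrt{\log N})$. Hence $\Pi=\sqrt{vD}\,\Pi_0/\eta$ satisfies (9) with $R=O(N^{\tau/2}\sqrt{\log N})=O(N^\tau)$.

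To find $r$, put $d_\Pi(G)=\inf\|\Pi(x-y)\|_\infty$, taken over $x\in Q$ and $y\in G$. Let $S(h)$ be the set of classes for which $\|\Pi(x-y)\|_\infty\le h$ is feasible. This is a separable system. Build its cover, order the classes uniformly at random, and record the earliest member of each stored subset.

Start with $G_0$ equal to the first class. While $d_\Pi(G_0)>0$ and $S(d_\Pi(G_0)/2)$ is nonempty, replace $G_0$ by the earliest member of that set. Each replacement at least halves $d_\Pi(G_0)$, so no class is chosen twice.

If the $i$th class is chosen, then some $S(h)$ contains it and none of its predecessors. The sets $S(h)$ are nested, so among any $i$ classes at most one can be singled out in this way. The $i$th class is therefore chosen with probability at most $1/i$, and the expected number of rounds is $O(\log N)$.

At termination, $d_\Pi(G_0)\le2\min_Gd_\Pi(G)$. Put $r=2d_\Pi(G_0)$. Then (9) implies (10). ∎

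**Proof of Theorems 1 and 2.**

*Correctness.* Suppose that (9) holds. If $r=0$, then $G_0$ is at distance zero by (10). So assume $r>0$.

Consider any node, an anchor $G$ of that node, and points $x\in Q$, $y\in G$ with $\|\Pi(x-y)\|_\infty\le Rr$. Since $y\in E$,
$$
|\langle e_l^Q,x''\rangle|\le\operatorname{dist}(x,E)\le\|x-y\|\le Rr<2Rr .
$$
Thus no anchor is exposed. The exposed classes form a range of $\mathcal R$, so by the choice of anchors there are at most $s/B$ of them. Every listed subset consists of exposed classes, and is therefore a child. It follows that each exposed class of a visited node belongs to a visited child.

Let $G^*$ be a nearest class. Choose $x_*\in Q$ and $y_*\in G^*$ with
$$
\|x_*-y_*\|\le\Delta+\delta r\le r .
$$
Node sizes decrease strictly along each path, so there is a visited node that contains $G^*$ and at which $G^*$ is not exposed. By (9), $\|\Pi(x_*-y_*)\|_\infty\le Rr$. At that node the second condition in (11) must then fail for every $l$, so
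$$
\operatorname{dist}(x_*,E)\le2\sqrt{j+1}\,Rr=Lr .
$$
Lemma 3 applies. The node and its input are independent of the randomness in its point search structures. So, with conditional probability at least $0.9$, we find a class at distance at most
$$
c\Delta+c(2\kappa+3)\delta r\le(c+\epsilon)\Delta,
$$
by (10) and (12). The overall success probability is at least $0.98\cdot0.9>0.8$.

*Cost.* These bounds hold whether or not (9) does. At a node with $s$ classes, (7) and (12) give
$$
\sum_{\text{children }C}|C|^{\sigma+\tau}\le(s/B)^\tau Ks^\sigma=\tfrac12s^{\sigma+\tau}.
$$
In the same way, the sum of $|C|^{\rho+\tau}$ over the visited children is at most $\tfrac12s^{\rho+\tau}$. Summing over the levels,
$$
\sum_{\text{nodes }S}|S|^{\sigma+\tau}\le2N^{\sigma+\tau},\qquad
\sum_{\text{visited nodes }S}|S|^{\rho+\tau}\le2N^{\rho+\tau}.
$$
A node uses space $O(nT|S|^\sigma)$ and expected time $O(nT|S|^\rho)$. Since $L/\delta=O(R^2)$, we have $T=O(N^{2\tau(j+k+4)})$.

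The constants are chosen without circularity. The value of $\tau$ fixes $D$, then the cover constant $K$ of $\mathcal R$, then $B$, and then the dimension of $E$. The cover constant inside Lemma 3 depends on that dimension, but it does not enter the recursion.

Including the initial shift by $\tau$, the exponents exceed the original $\sigma$ and $\rho$ by at most $(2j+2k+10)\tau$. Choosing $\tau=t/(2j+2k+10)$ completes the proof. The proof of Corollary 1 applies unchanged to the value of $m$ in Theorem 2. ∎

## Appendix D: Proof of Corollary 2

*1) Smallest angle.* Choose a constant number of unit vectors $u\in Q$ such that every unit vector $x\in Q$ has $\langle u,x\rangle\ge1/(1+\epsilon)$ for one of them. Let $Q_u=\{x\in Q:\langle u,x\rangle=1\}$, which is an $(\ell-1)$-flat.

Every point of $Q_u$ has norm at least one. For some $u$, the first principal vector has a multiple in $Q_u$ of norm at most $1+\epsilon$. Hence
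$$
\sin\theta_1\le\min_u\operatorname{dist}(Q_u,G)\le(1+\epsilon)\sin\theta_1 .
$$
Query every $Q_u$ using Corollary 1, with $m=\ell k$ and factor $c/(1+\epsilon)$, and keep the class with the smallest $\theta_1$. Only one of these queries needs to succeed. For small $\epsilon$, the change in the exponents is absorbed into $t$.

*2) Product of sines.* For every positive semidefinite $\ell\times\ell$ matrix $H$,
$$
\inf_{\det W=1}\operatorname{tr}(W^\top HW)=\ell(\det H)^{1/\ell}. \tag{16}
$$
The lower bound is the AM–GM inequality. If $H$ is invertible, equality holds for $W$ proportional to $H^{-1/2}$. The singular case follows by comparing with $H+\eta I$ and letting $\eta\to0$.

Let $G^\ell$ be the linear space of $n\times\ell$ matrices whose columns lie in $G$. By (2), the squared distance from $XW$ to $G^\ell$ is $\operatorname{tr}(W^\top H_GW)$. Therefore
$$
\operatorname{dist}\big(\{XW:\det W=1\},\,G^\ell\big)=\sqrt\ell\,\Big(\prod_i\sin\theta_i\Big)^{1/\ell}.
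$$
Both sets have the form (4), so Theorem 2 applies.

*3) Bhattacharyya distance.* For centered Gaussians with covariances $\Sigma_1$ and $\Sigma_2$, this distance is
$$
\frac12\ln\frac{\det\big((\Sigma_1+\Sigma_2)/2\big)}{\sqrt{\det\Sigma_1\det\Sigma_2}} .
$$
The pairs of principal vectors with $\theta_i>0$ span mutually orthogonal planes, and the two covariances agree on the orthogonal complement of these planes. On the $i$th plane, each covariance has determinant $\nu(1+\nu)$, and their average has eigenvalues $\nu+(1\pm\cos\theta_i)/2$. This gives (5).

Now take the query
$$
\hat Q=\{(\sqrt\omega\,XW,\ u):\det W=1,\ u^2=\|W\|^2-\ell\}.
$$
A real $u$ exists for every $W$ of determinant one, by (16) with $H=I$. Applying (16) to $H=I+\omega H_G$ gives
$$
\operatorname{dist}\big(\hat Q,\,G^\ell\times\{0\}\big)^2=\ell\big(e^{2\mathcal B_\nu(Q,G)/\ell}-1\big).
$$
Since $\ln(1+c^2z)\le c^2\ln(1+z)$ for $z\ge0$, a factor $c$ in distance yields a factor $c^2$ in $\mathcal B_\nu$. The noise level appears only in the affine map of the query, so one structure from Theorem 2 serves every $\nu$. ∎
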